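# A Short Convergence Proof for Local Stochastic Compositional Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Li and Huang (2022) introduced Local-SCGDM for federated compositional optimization and bounded its convergence rate using five lemmas and a potential function. We give a self-contained proof from two short lemmas. The idea is to compare every local estimator with a target evaluated at the averaged model. Communication can then only reduce the tracking error, and that error already contains the disagreement between devices. We obtain a smaller bound under weaker parameter conditions, with no term involving the communication period. The published statement needs two corrections: it omits a homogeneity hypothesis that its proof uses, and it misprints one constant. We show by counterexamples that both corrections are needed, and we also give a bound without homogeneity.

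## 1. Introduction

Federated model-agnostic meta-learning and related tasks lead to the compositional problem

$$
\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K F^{(k)}(x),\qquad F^{(k)}(x)=f^{(k)}\big(g^{(k)}(x)\big). \tag{1}
$$

Device $k$ accesses its inner function $g^{(k)}(x)=\mathbb E_\xi[g^{(k)}(x;\xi)]\in\mathbb R^{d'}$ and its outer function $f^{(k)}(y)=\mathbb E_\zeta[f^{(k)}(y;\zeta)]\in\mathbb R$ through samples.

In Local-SCGDM (Gao et al., 2022), each device keeps a model, a moving average of inner function values, and a momentum. All three are averaged across devices every $p$ iterations. The main result of that paper, its Theorem 3.4, gives $O(1/\epsilon^4)$ sample complexity and $O(1/\epsilon^3)$ communication complexity.

Its proof has three parts. Two lemmas control the moving averages. Three more, one of them imported from Gao & Huang (2021), control the disagreement between devices. A potential function then combines these estimates. This leads us to ask: *does the disagreement between devices need an analysis of its own?*

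It does not. If $m^{(k)}$ are the local momenta and bars denote averages over devices, then

$$
\frac1K\sum_k\|m^{(k)}-\nabla F(\bar x)\|^2=\|\bar m-\nabla F(\bar x)\|^2+\frac1K\sum_k\|m^{(k)}-\bar m\|^2 .
$$

The left side obeys the usual moving-average recursion, even across communication rounds. On the right, the first term is the error in the descent inequality, and the second absorbs the drift of the local models. One estimate therefore controls both.

Our contributions are as follows.

- We prove the theorem of Gao et al. (2022) on its whole parameter range and with its explicit constants. The proof uses one tracking lemma twice, together with one bias–variance calculation.
- We remove the $p$-dependent term from the bound.
- We show that the theorem is false if read literally, without the homogeneity used in its proof or with its misprinted constant. We also state what our argument gives for heterogeneous devices.

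## 2. Related Work

### 2.1. Stochastic Compositional Optimization Methods

The error recursion for a moving average is due to Wang et al. (2017, Lemma 2). Ghadimi et al. (2020) average both the inner value and the gradient. Guo et al. (2021) obtain concise proofs for momentum methods by combining the recursion with a descent inequality. Summing such recursions over time, in place of building a potential function, is also an established technique; see Yuan & Hu (2020) and Jiang et al. (2026). Our Lemma 4.1 is this single-machine argument with a projection inserted.

### 2.2. Federated Optimization Methods

Following the averaged model, and unrolling local steps back to the last communication, are standard in the analysis of local SGD (Stich, 2018; Yu et al., 2019). Cheng et al. (2023) use the error of a server momentum to help control client drift in non-compositional problems.

The closest work is Gao et al. (2022), and we know of no other proof of its theorem. Khanduri et al. (2023) and Zhang et al. (2023) obtain linear speedup for different objectives, in which the inner functions are averaged before an outer function is applied. What we add is the use of a common target for the local estimators, so that the identity above replaces the consensus lemmas.

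## 3. Local Stochastic Compositional Gradient Descent with Momentum

### 3.1. The Algorithm

We write $y=(y^{(1)},\dots,y^{(K)})$ for a collection of local vectors and $\bar y$ for their mean. A single vector is identified with $K$ copies of itself. Let $\Pi_ty=\bar y$ if $p$ divides $t$, and $\Pi_ty=y$ otherwise. Given $\alpha,\beta,\gamma,\eta>0$, put

$$
a=\alpha\eta,\qquad c=\gamma\eta,\qquad s=\beta\eta .
$$

All devices start from $x_0$, and Local-SCGDM iterates

$$
\begin{aligned}
u_t^{(k)}&=(1-c)(\Pi_tu_{t-1})^{(k)}+c\,g^{(k)}(x_t^{(k)};\xi_t^{(k)}),\\
z_t^{(k)}&=\nabla g^{(k)}(x_t^{(k)};\xi_t^{(k)})^\top\nabla f^{(k)}(u_t^{(k)};\zeta_t^{(k)}),\\
m_t&=(1-a)\Pi_tm_{t-1}+az_t,\\
x_{t+1}&=\Pi_{t+1}(x_t-sm_t).
\end{aligned}\tag{2}
$$

At $t=0$, the first and third lines are replaced by $u_0^{(k)}=g^{(k)}(x_0;\xi_0^{(k)})$ and $m_0=z_0$. This is Algorithm 1 of Gao et al. (2022); our $u_t,m_t$ are their $u_{t+1},m_{t+1}$ before averaging. For every $t$ we have $\bar x_{t+1}=\bar x_t-s\bar m_t$.

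### 3.2. Convergence Rate

As usual, sampled values and gradients are unbiased, the samples $\xi_t^{(k)}$ and $\zeta_t^{(k)}$ are drawn independently of each other and of the past, and $\Delta=F(x_0)-\inf F$ is finite. The first three assumptions are those of Gao et al. (2022). They hold for all $k$, $x$ and $y$.

**Assumption 3.1.** (Smoothness) $\nabla g^{(k)}$ is $L_g$-Lipschitz and $\nabla f^{(k)}$ is $L_f$-Lipschitz.

**Assumption 3.2.** (Bounded gradient) $\mathbb E\|\nabla g^{(k)}(x;\xi)\|^2\le C_g^2$ and $\mathbb E\|\nabla f^{(k)}(y;\zeta)\|^2\le C_f^2$. In particular, $\|\nabla g^{(k)}\|\le C_g$ and $\|\nabla f^{(k)}\|\le C_f$.

**Assumption 3.3.** (Bounded variance) The mean squared errors of $\nabla f^{(k)}(y;\zeta)$, $\nabla g^{(k)}(x;\xi)$ and $g^{(k)}(x;\xi)$ are at most $\sigma_f^2$, $\sigma_g^2$ and $\delta_g^2$, respectively.

**Assumption 3.4.** (Homogeneity) For all $k$, $g^{(k)}=g$ and $\nabla F^{(k)}=\nabla F$.

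Gao et al. (2022) do not list Assumption 3.4, but they use its first identity in their Eq. (31) and its second in their Eq. (38). Their theorem fails if either identity is dropped (Sections A.2 and A.3). The sampling distributions may still differ between devices.

By the chain rule, $\nabla F$ is Lipschitz with constant $L_F=C_g^2L_f+C_fL_g$. Define the noise levels

$$
\sigma^2=C_g^2\sigma_f^2+C_f^2\sigma_g^2,\qquad D=C_gL_f\delta_g .
$$

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold, and let*

$$
\alpha\eta\le1,\qquad\gamma\eta\le1,\qquad\beta\Big(\frac{C_g^2L_f}{\gamma}+\frac{L_F}{\alpha}\Big)\le\frac12,\qquad p\beta\eta L_F\le\frac14 . \tag{3}
$$

*Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2\Delta}{\beta\eta T}+\frac{(\sigma+D)^2}{\alpha\eta T}+\frac{2D^2}{\gamma\eta T}+2\gamma\eta D^2+\alpha\eta(\sigma+\gamma\eta D)^2 . \tag{4}
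$$

**Corollary 3.6.** (Theorem 3.4 of Gao et al., 2022) *Let Assumptions 3.1–3.4 hold. Suppose that $\alpha\eta<1$, $\gamma\eta<1$, $\eta\le\min\{1,1/(2\beta L_F)\}$, and*

$$
8\beta^2\Big(\frac{C_g^4L_f^2}{\gamma^2}+\frac{C_g^4L_f^2}{\gamma}+\frac{L_F^2}{\alpha^2}\Big)\le1,\qquad p\le\frac1{4\beta\eta\sqrt{6C_f^2L_g^2+16C_g^4L_f^2}} . \tag{5}
$$

*Then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le{}&\frac{2\Delta}{\beta\eta T}+\frac{6(\sigma^2+D^2)}{\alpha\eta T}+\frac{4D^2}{\gamma\eta T}+2\gamma\eta D^2+2\alpha\eta\sigma^2+2\gamma^2\eta^2D^2\\
&+32p^2\beta^2\eta^2L_F^2\big(16D^2+C_g^2\sigma_f^2+3C_f^2\sigma_g^2\big).
\end{aligned}\tag{6}
$$

*Proof.* Apply $(v+w)^2\le2v^2+2w^2$ to $C_g^2L_f/\gamma+L_F/\alpha$ and to $L_F=C_g^2L_f+C_fL_g$. This shows that (5) implies (3). The same inequality, with $\alpha\eta\le1$, bounds the right side of (4) by the first line of (6). □

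*Remark 3.7.* The published bound writes $\delta$ for $\delta_g$, and its third numerator is $4C_g^2L_g^2\delta^2$ instead of $4D^2=4C_g^2L_f^2\delta_g^2$. This is a copying error: the factor $L_f^2$ in their Eq. (39) becomes $L_g^2$ in their Eq. (42). The version with $L_g^2$ is false (Section A.4).

*Remark 3.8.* Fix $\alpha,\beta,\gamma$ satisfying the third condition of (3), and take $\eta=T^{-1/2}$ with $T$ large. Then (4) is $O(1/\sqrt T)$ for every $p\le\sqrt T/(4\beta L_F)$. The choice $p\asymp T^{1/4}$ recovers the published complexities, and the largest allowed $p$ needs only $O(1/\epsilon^2)$ rounds. Like (6), our bound shows no speedup in $K$.

### 3.3. Extension: Heterogeneous Devices

Without Assumption 3.4, the argument gives one extra term.

**Proposition 3.9.** *Let Assumptions 3.1–3.3 and (3) hold. Put $\bar g=\frac1K\sum_kg^{(k)}$ and $\tau=\max_k\sup_x\|g^{(k)}(x)-\bar g(x)\|$. Then (4) holds with $6H^2$ added to its right side, where*

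$$
H=p\beta\eta L_FC_fC_g+\big(2+(\gamma\eta T)^{-1/2}\big)C_gL_f\tau .
$$

The proof is in Section A.1. For a common inner function and arbitrary outer functions, the schedule $\eta=T^{-1/2}$, $p\asymp T^{1/4}$ therefore still gives the rate $O(1/\sqrt T)$. When the inner functions differ, a nonvanishing term is unavoidable (Section A.2).

## 4. Proof

This section contains the complete proof of Theorem 3.5. Let $\mathbb E_t$ denote expectation given the samples of all iterations before $t$. We use two $L^2$ norms, inside which the averaged indices are dummy variables:

$$
\|y\|_K^2=\frac1K\sum_{k=1}^K\mathbb E\|y^{(k)}\|^2,\qquad\|y_t\|_T^2=\frac1T\sum_{t=0}^{T-1}\|y_t\|_K^2 .
$$

Each $\Pi_t$ is an orthogonal projection, so it does not increase $\|\cdot\|_K$. All norms below are finite, by $\|z_t\|_K\le C_fC_g$ and Assumptions 3.2–3.3. Set

$$
M=\|\bar m_t\|_T,\qquad E=\|\bar m_t-\nabla F(\bar x_t)\|_T,\qquad W=\|m_t-\bar m_t\|_T,\qquad X=\|x_t-\bar x_t\|_T .
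$$

**Lemma 4.1.** (Tracking) *Let $0<\lambda\le1$, and let $h$ be an $\ell$-Lipschitz map. Let $w_t$ be square integrable and determined by the samples of iterations $0,\dots,t$, with $\|w_t-\mathbb E_tw_t\|_K\le\nu$ for $t\ge1$. If $y_0=w_0$ and $y_t=(1-\lambda)\Pi_ty_{t-1}+\lambda w_t$, then*

$$
\|y_t-h(\bar x_t)\|_T^2\le\frac{\|w_0-h(x_0)\|_K^2}{\lambda T}+\lambda\nu^2+\Big(\|\mathbb E_tw_t-h(\bar x_t)\|_T+\frac{\ell s}{\lambda}M\Big)^2 .
$$

*Proof.* Let $e_t=y_t-h(\bar x_t)$. The target $h(\bar x_{t-1})$ is the same on every device, so $\Pi_t$ fixes it. Hence, for $t\ge1$,

$$
e_t=(1-\lambda)\Pi_te_{t-1}+\lambda b_t+\lambda(w_t-\mathbb E_tw_t),
$$

where

$$
b_t=\mathbb E_tw_t-h(\bar x_t)+\frac{1-\lambda}{\lambda}\big(h(\bar x_{t-1})-h(\bar x_t)\big).
$$

The last term of $e_t$ is orthogonal to the first two, which are determined by the past. Convexity of the squared norm gives

$$
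\|e_t\|_K^2\le(1-\lambda)\|e_{t-1}\|_K^2+\lambda\|b_t\|_K^2+\lambda^2\nu^2 .
$$

Sum over $1\le t<T$, rearrange, and divide by $\lambda T$. With $b_0=0$, we get

$$
\|e_t\|_T^2\le\frac{\|e_0\|_K^2}{\lambda T}+\lambda\nu^2+\|b_t\|_T^2 .
$$

Finally, bound $\|b_t\|_T$ by the triangle inequality, using $\|h(\bar x_{t-1})-h(\bar x_t)\|\le\ell s\|\bar m_{t-1}\|$. □

**Lemma 4.2.** (Bias and variance) *Under Assumptions 3.1–3.3,*

$$
\|\mathbb E_tz_t^{(k)}-\nabla F^{(k)}(\bar x_t)\|_T\le C_gL_f\|u_t^{(k)}-g^{(k)}(\bar x_t)\|_T+C_fL_gX, \tag{7}
$$

$$
\|z_0^{(k)}-\nabla F^{(k)}(x_0)\|_K\le\sigma+D,\qquad\|z_t-\mathbb E_tz_t\|_K\le\sigma+cD\quad(t\ge1). \tag{8}
$$

*Proof.* Fix $k$ and $t$, and drop these indices from the iterates and functions. Put $V=\nabla g(x;\xi)$ and $J=\mathbb E_tV=\nabla g(x)$. Averaging over $\zeta$ first gives

$$
\mathbb E_tz-\nabla F^{(k)}(\bar x)=\mathbb E_t\big[V^\top\big(\nabla f(u)-\nabla f(g(\bar x))\big)\big]+\big(J-\nabla g(\bar x)\big)^\top\nabla f(g(\bar x)).
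$$

By Cauchy–Schwarz, this has norm at most $C_gL_f(\mathbb E_t\|u-g(\bar x)\|^2)^{1/2}+C_fL_g\|x-\bar x\|$. Taking $\|\cdot\|_T$ proves (7).

For (8), let $q=J^\top\nabla f(\mathbb E_tu)$, which is determined by the past. Then

$$
z-q=V^\top\big(\nabla f(u;\zeta)-\nabla f(u)\big)+(V-J)^\top\nabla f(u)+J^\top\big(\nabla f(u)-\nabla f(\mathbb E_tu)\big).
$$

The first term has mean zero given $\xi$ and the past, so it is orthogonal to the second. Their sum therefore has $L^2$ norm at most $\sigma$. By (2), $u-\mathbb E_tu$ has $L^2$ norm at most $\delta_g$ for $t=0$ and $c\delta_g$ for $t\ge1$. So the third term has $L^2$ norm at most $D$ and $cD$, respectively. For $t=0$ we have $q=\nabla F^{(k)}(x_0)$. For $t\ge1$ we use $\mathbb E\|z-\mathbb E_tz\|^2\le\mathbb E\|z-q\|^2$. □

**Proof of Theorem 3.5.**

*Descent.* Smoothness and $sL_F\le1/4$ give

$$
\begin{aligned}
F(\bar x_{t+1})-F(\bar x_t)&\le-s\langle\nabla F(\bar x_t),\bar m_t\rangle+\frac s8\|\bar m_t\|^2\\
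&=\frac s2\Big(\|\bar m_t-\nabla F(\bar x_t)\|^2-\|\nabla F(\bar x_t)\|^2-\frac34\|\bar m_t\|^2\Big).
\end{aligned}
$$

Taking expectations and summing over $t$, we obtain

$$
\|\nabla F(\bar x_t)\|_T^2\le\frac{2\Delta}{sT}+E^2-\frac34M^2 . \tag{9}
$$

*Drift.* By (2), $x_t-\bar x_t=-s\sum_{j=p\lfloor t/p\rfloor}^{t-1}(m_j-\bar m_j)$. Each sum has fewer than $p$ terms, and each $j$ occurs in fewer than $p$ sums. By Cauchy–Schwarz and (3),

$$
L_FX\le psL_FW\le W/4 . \tag{10}
$$

*Inner estimator.* Apply Lemma 4.1 to $u_t$, with $h=g$, $\ell=C_g$, $\lambda=c$ and $w_t^{(k)}=g^{(k)}(x_t^{(k)};\xi_t^{(k)})$. The initial error and $\nu$ are at most $\delta_g$, and the bias $\|\mathbb E_tw_t-g(\bar x_t)\|_T$ is at most $C_gX$. Taking square roots gives

$$
C_gL_f\|u_t-g(\bar x_t)\|_T\le N+C_g^2L_f\Big(X+\frac\beta\gamma M\Big),\qquad N=D\sqrt{\frac1{cT}+c}\,. \tag{11}
$$

*Momentum.* Apply Lemma 4.1 to $m_t$, with $h=\nabla F$, $\ell=L_F$, $\lambda=a$ and $w_t=z_t$. By (8), the first two terms of the resulting bound add up to at most

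$$
R=\frac{(\sigma+D)^2}{aT}+a(\sigma+cD)^2 .
$$

By (7), (11) and (3), the quantity in parentheses in Lemma 4.1 is at most

$$
N+L_FX+\beta\Big(\frac{C_g^2L_f}\gamma+\frac{L_F}\alpha\Big)M\le N+L_FX+\frac M2 .
$$

Now use the identity from Section 1, followed by Cauchy–Schwarz with $\frac12+\frac16+\frac13=1$:

$$
\begin{aligned}
E^2+W^2=\|m_t-\nabla F(\bar x_t)\|_T^2&\le R+\Big(N+L_FX+\frac M2\Big)^2\\
&\le R+2N^2+6L_F^2X^2+\frac34M^2 .
\end{aligned}
$$

By (10), $6L_F^2X^2\le W^2$, so $E^2-\frac34M^2\le R+2N^2$. Substituting this into (9) gives (4). □

*Remark 4.3.* The proof covers two points that the original argument passes over. First, Eqs. (25)–(26) of Gao et al. (2022) use the local update rules at every iteration, although communication overwrites the local variables. Lemma 4.1 includes these rounds through $\Pi_t$. Second, the sampled Jacobian and $u_t$ depend on the same sample $\xi_t$. Lemma 4.2 allows this dependence.

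## 5. Conclusion

When the local estimators of Local-SCGDM are measured against common targets, one tracking inequality controls both the optimization error and the disagreement between devices. This proves the corrected theorem of Gao et al. (2022) in a sharper form, with no potential function and with the consensus analysis reduced to inequality (10).

## A. Supplementary Materials

Nothing below is used in the proofs of Theorem 3.5 and Corollary 3.6. All examples have $d=d'=1$.

### A.1. Proof of Proposition 3.9

Inequalities (9) and (10) do not use Assumption 3.4. Since $\|z_t\|_K\le C_fC_g$, induction gives $\|m_t\|_K\le C_fC_g$. Hence $W\le C_fC_g$, and (10) gives $X\le psC_fC_g$.

Apply Lemma 4.1 to $u_t$ with $h=\bar g$. The squared initial error is at most $\delta_g^2+\tau^2$, and the bias is at most $C_gX+\tau$. Replacing the target $\bar g$ by $g^{(k)}$ costs a further $\tau$, so

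$$
C_gL_f\|u_t^{(k)}-g^{(k)}(\bar x_t)\|_T\le N+C_g^2L_f\Big(X+\frac\beta\gamma M\Big)+\big(2+(cT)^{-1/2}\big)C_gL_f\tau .
$$

Next apply Lemma 4.1 to $\bar m_t=(1-a)\bar m_{t-1}+a\bar z_t$ with $h=\nabla F$. By Jensen's inequality, (7) and (8) remain true with $\bar z_t$ and $\nabla F$ on their left sides. Therefore

$$
E^2\le R+(N+H+M/2)^2\le R+2N^2+6H^2+\tfrac34M^2,
$$

and (9) completes the proof. □

### A.2. A Counterexample with Different Inner Functions

In this example the local objectives coincide, yet the algorithm stalls. Khanduri et al. (2023) give a related negative result for a different objective and algorithm.

Let $\phi'(y)=\min\{1,\max\{0,y-2\}\}$. Take $K=2$, exact oracles, $x_0=4$, and

$$
g^{(1)}(x)=x,\quad f^{(1)}(y)=\phi(y),\qquad g^{(2)}(x)=-x,\quad f^{(2)}(y)=\phi(-y).
$$

Then $F^{(1)}=F^{(2)}=\phi$, and Assumptions 3.1–3.3 hold with all constants equal to $1$. Take any parameters allowed by Corollary 3.6 with $pc\le1/2$.

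By induction, the two devices have equal models and momenta, $u_t^{(2)}=-u_t^{(1)}$, and $z_t^{(k)}=\phi'(u_t^{(1)})\in[0,1]$. In particular, $\bar x_t\le4$.

Every communication resets the inner estimators to $0$. For $t\ge p$ we thus have $u_t^{(1)}\le4pc\le2$, so $z_t=0$ and the momentum decays by the factor $1-a$ at each step. The model therefore travels a total distance of at most

$$
s(p+1/a)=ps+\beta/\alpha<1,
$$

where the last inequality follows from (3). Hence $\bar x_t\in[3,4]$ and $F'(\bar x_t)=1$ for all $t$.

For large $T$, this applies to the schedule $\eta=T^{-1/2}$, $p=\lfloor T^{1/4}\rfloor$. The left side of (6) equals $1$, while its right side tends to $0$.

### A.3. A Counterexample with Different Outer Functions

This is the familiar client drift of local methods (Li et al., 2019). Take $K=2$, exact oracles, $x_0=0$, and

$$
g^{(1)}(x)=g^{(2)}(x)=x,\qquad f^{(1)}(y)=y-2\cos y,\qquad f^{(2)}(y)=-y .
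$$

Then $F(x)=-\cos x$ and $\Delta=0$. Take any parameters allowed by Corollary 3.6 with $p\ge2$, and let $T\ge3$. From (2),

$$
m_0=(1,-1),\qquad x_1=(-s,s),\qquad u_1=(-cs,cs),\qquad\bar x_2=sa\sin(cs)\in(0,1).
$$

So the left side of (6) is positive. The oracles are exact, so $\sigma_f,\sigma_g,\delta_g$ may be arbitrarily small positive numbers. The right side of (6) is then arbitrarily small.

### A.4. A Counterexample to the Misprinted Constant

Take $K=1$, $x_0=0$, and $g(x;\xi)=x+\xi$ with $\xi$ uniform on $\{-1,1\}$. Let $f'(y)=\max\{-1,\min\{1,y\}\}$ be evaluated exactly. Then $\Delta=0$, and Assumptions 3.1–3.4 hold with

$$
C_f=C_g=L_f=\delta_g=1,\qquad L_g=\sigma_f=\sigma_g=1/T .
$$

For $T\ge2$, Corollary 3.6 allows $\eta=1$, $\alpha=1/2$, $\gamma=1/(8T)$, $\beta=\gamma/4$ and $p=2$. With $L_g^2$ in place of $L_f^2$ in its third term, the right side of (6) is $O(1/T)$.

For $t<T$ we have $|m_t|\le1$, hence $|x_t|\le1$ and $|u_t|\le2$. Each step changes $u_t$ by at most $4c$, so $|u_t-\xi_0|\le4cT=1/2$. It follows that $\xi_0z_t\ge1/2$, and hence $\xi_0m_t\ge1/2$. Therefore

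$$
|F'(x_t)|=|x_t|\ge\frac{st}2=\frac t{64T}.
$$

The left side of (6) thus stays bounded away from $0$ as $T\to\infty$.
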